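\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Dependent Regularizers with Arbitrary Weights:\\
The Solution Path in Subquadratic Strongly Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted minimum norm vector of a submodular function $f$ encodes the minimizers of $f(S)-\beta w(S)$ for every $\beta$. Koepke and Meila used this fact to solve graph-guided LASSO and total variation problems exactly by recursive minimum cuts. On a network with $n$ nodes and size $m$, the best known strongly polynomial bound for computing this vector has been of order $mn$, up to a logarithm, since 1989.

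We give a deterministic algorithm that takes $m^{3/2+o(1)}n^{1/4}$ arithmetic operations for arbitrary real capacities, data and positive weights. This is $n^{7/4+o(1)}$ on sparse graphs. There is no dependence on the ratios between the weights or on the number of scales they occupy. The result extends to convex piecewise-linear unary penalties. For weighted least squares isotonic regression on any directed graph, the bound is $m^{1+o(1)}n^{3/4}$.
\end{abstract}

\section{Introduction}

Many estimators for structured data penalize differences between variables that are adjacent in a graph. They are used for image denoising, for regression with correlated predictors, and for estimation under order restrictions. Their level sets are minimum cuts, so they can be computed exactly by network flow methods.

Koepke and Meila \cite{KM} develop this connection with a positive real weight on each variable. Their main theorem states that a single vector, the weighted minimum norm base, describes all the cuts at once. For networks they compute it by a recursion that may take on the order of $n$ successive rounds of minimum cuts. The parametric flow algorithm of Gallo, Grigoriadis and Tarjan \cite{GGT} has a better bound, but that bound is still quadratic on sparse graphs.

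We strengthen the network form of the theorem by computing the same vector in subquadratic time, for the same class of weights. Section \ref{sec:models} describes the models, and section \ref{sec:background} states the results and their background. Sections \ref{sec:structure}--\ref{sec:algorithm} develop the algorithm, and section \ref{sec:unary} adds unary regularizers.

\section{Overview of the Models}
\label{sec:models}

A \emph{network} is a directed graph $(V,E)$ with capacities $c_e\in(0,\infty]$, data $a\in\R^V$ and weights $w\in\R^V$, $w>0$. Its \emph{solution} is
\begin{equation}
u^*=\argmin_{u\in\R^V}\ \sum_{v\in V}\frac{w_v}{2}(u_v-a_v)^2+\sum_{e=(i,j)\in E}c_e\,(u_i-u_j)^+ .
\label{eq:P}
\end{equation}
An arc of finite capacity is \emph{soft}. An arc of infinite capacity is \emph{hard} and imposes the constraint $u_i\le u_j$.

Two opposite soft arcs give a penalty $c|u_i-u_j|$, so \eqref{eq:P} includes total variation denoising on graphs. If all arcs are hard, it is weighted isotonic regression. Adding convex piecewise-linear terms $\xi_v(u_v)$ gives a problem that contains $(\Re_{\mathrm B})$ of \cite{KM}, and in particular the proximal problem of the graph-guided LASSO.

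Let $\delta^-(S)$ be the set of arcs entering $S$, and put $q_v=w_va_v$. The submodular function of the network is
\[
f(S)=q(S)+c(\delta^-(S)),
\]
with domain the sets that no hard arc enters. Its \emph{weighted minimum norm vector} $z^*$ minimizes $\sum_v z_v^2/w_v$ over the base polyhedron $B(f)$. The theorem of Koepke and Meila says that, for every $\beta$, the smallest and largest minimizers of $f(S)-\beta w(S)$ are
\begin{equation}
\{v:z_v^*<\beta w_v\}\qquad\text{and}\qquad\{v:z^*_v\le\beta w_v\}.
\label{eq:path}
\end{equation}
The two problems are linked by $z_v^*=w_vu_v^*$, as we recall in section \ref{sec:flows}.

\section{Background and Main Results}
\label{sec:background}

For the input network, write
\[
n=|V|,\qquad m=n+|E|,\qquad m_c=n+\#\{\text{soft arcs}\}.
\]
Time counts additions, subtractions, multiplications, divisions and comparisons at unit cost. The notation $\tO$ hides powers of $\log m$.

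\begin{theorem}[Main Theorem]
\label{th:main}
A deterministic, strongly polynomial algorithm computes $u^*$ and $z^*$ exactly, and hence the entire path \eqref{eq:path}, in time
\[
\mathcal T=m^{1+o(1)}\,m_c^{1/2}\,n^{1/4},
\]
for arbitrary real data, capacities and positive weights.
\end{theorem}

The bound is $n^{7/4+o(1)}$ when $m=O(n)$, as for grids of any fixed dimension. It is $m^{1+o(1)}n^{3/4}$ for isotonic regression at every density. It improves on $mn$ by a polynomial factor whenever $m_c\le n^{3/2-\epsilon}$, and gives no improvement when $m_c\ge n^{3/2}$.

\subsection{Outline}

The algorithm shrinks the network in $O(m_c^{1/2}n^{1/4})$ epochs, each of almost linear cost. An epoch uses a nearly optimal flow to contract nodes and to replace soft arcs by hard ones (section \ref{sec:structure}).

It finds that flow by solving a much smaller network exactly (section \ref{sec:local}). The difficulty is to decide which nodes belong to the small network. When the weights are far apart, a tiny change in the value of a heavy node can move more flow than a large change at a light node, and we do not know beforehand which nodes will take up flow. We show that a maximal matching of conflicting nodes, together with the large soft arcs, supplies one end of every relevant hard path. The other ends are sought by searches with a limited budget. If a search misses a relevant path, the epoch learns the relative order of many pairs of nodes (section \ref{sec:algorithm}).

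\subsection{Related Work}

The description \eqref{eq:path} goes back to Fujishige's lexicographically optimal base \cite{Fuj}. Nagano, Kawahara and Aihara \cite{NKA} applied its unweighted form to size-constrained minimization. Gallo, Grigoriadis and Tarjan \cite{GGT} find all breakpoints of a monotone linear parametric cut problem in $O(nm\log(n^2/m))$ time. Their method underlies the exact algorithms for quadratic network allocation \cite{HH}, total variation \cite{Hoc,CD} and isotonic regression \cite{HQ}. To our knowledge it has remained the best strongly polynomial bound for general networks; see \cite{BKMMS} for a recent treatment of the problem.

Faster algorithms are known if the time may depend on the precision. Axiotis et al.\ \cite{AKMSV} reduce parametric cuts to maximum flows, and Chen et al.\ \cite{CKLPPS} solve convex flow problems to high accuracy in almost linear time. For a single cut with real capacities, the general bound is $O(nm)$ \cite{KRT,Orl}. Dadush, Orlin, Sidford and V\'egh \cite{DOSV} improve it for networks of small treewidth, and obtain $n^{\omega-1+o(1)}m_c$ by fast matrix multiplication. A single cut is the case $\beta=0$ of Theorem \ref{th:main}.

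Several of our ingredients come from earlier work. Fixing arcs of large residual capacity is due to Tardos \cite{Tar}, and V\'egh \cite{Veg} uses it for quadratic costs. Replacing hard paths by shortcuts in a small network follows \cite{Orl,DOSV}, where the shortcuts come from a transitive closure or cover. Paying for a two-way ordered search by newly related pairs comes from incremental topological ordering \cite{HKMST}. The new steps are the construction in section \ref{sec:trial} and its analysis in Lemma \ref{lem:progress}.

\subsection{Network Flows}
\label{sec:flows}

A \emph{flow} is a real vector $x$ with $0\le x_e\le c_e$. Conservation is not required. Let $\partial x_v$ be the inflow minus the outflow at $v$, and call
\[
h^x_v=a_v+\partial x_v/w_v
\]
the \emph{height} of $v$. An arc $e=(i,j)$ gives \emph{residual arcs} $(i,j)$ and $(j,i)$, of capacities $c_e-x_e$ and $x_e$.

A flow is \emph{optimal} if $h_i^x\le h_j^x$ on every residual arc $(i,j)$ of positive capacity. These are the optimality conditions of \eqref{eq:P}, so optimal flows exist and have heights $u^*$.

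Let $\rho_x(S)$ be the residual capacity entering $S$. Summing $\partial x$ over $S$ gives
\begin{equation}
f(S)=\sum_{v\in S}w_vh^x_v+\rho_x(S).
\label{eq:residual}
\end{equation}
For optimal $x$, $\rho_x$ is nonnegative and vanishes on the sublevel sets of $u^*$. Thus $\{u^*<\beta\}$ and $\{u^*\le\beta\}$ are the extreme minimizers of $f-\beta w$, and $z_v^*=w_vu_v^*$.

\subsection{Algorithmic Tools}

We use three published results.
\begin{description}
\item[(T1) Parametric flows \cite{GGT,HH}.] In a network with $n'$ nodes and size $m'$, $u^*$ and an optimal flow can be found in strongly polynomial time $\tO(n'm')$. The breakpoint algorithm gives $u^*$, and one more maximum flow realizes these heights.

\item[(T2) Integer flows {\cite[Theorem 1.1]{BCK}}.] A minimum cost flow in a graph of size $m$, with integer demands, capacities and costs bounded by $m^{O(1)}$, can be found deterministically in time $m^{1+o(1)}$. This includes maximum flows and minimum cuts.

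\item[(T3) Parametric sorting \cite{Meg}.] Suppose we are given $p$ affine functions of a real variable, a test, and an interval such that the test fails at its left end and passes at its right end. With $O(\log^3p)$ tests and $p\log^{O(1)}p$ further time, we can find a subinterval with the same property, in whose interior all comparisons between the functions have constant outcomes.
\end{description}
For (T3), run a sorting network of depth $O(\log^2p)$. In each layer, bisect the list of crossing points, keeping a failing left end and a passing right end. The test need not be monotone.

\section{The Structure of Approximate Solutions}
\label{sec:structure}

Fix $N=100m^2$. A \emph{shortcut} is an extra hard arc joining the ends of a hard path. Adding shortcuts changes neither $f$ nor $u^*$. Every network to which we apply this section has at most $n$ nodes and, shortcuts included, at most $m+n^2\le N/50$ nodes and arcs in total.

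\subsection{Measuring the Error of a Flow}

Define $\err(x)=\sum_vw_v|h^x_v-u^*_v|$.

\begin{lemma}[Stability]
\label{lem:stability}
\leavevmode
\begin{enumerate}[label={\bf\Roman*.}]
\item If $u,u'$ are the solutions for data $a,a'$, with the same arcs and weights, then $\sum_vw_v|u_v-u'_v|\le\sum_vw_v|a_v-a'_v|$.
\item If a residual arc $(i,j)$ of $x$ has capacity greater than $\err(x)$, then $u_i^*\le u_j^*$. In particular, every flow with heights $u^*$ is optimal.
\item Let $H$ be obtained by deleting arcs on which some optimal flow has total value $\gamma$. Then an optimal flow of $H$, extended by zero, has error at most $2\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
(I) Let $x,x'$ be optimal flows and let $S=\{u>u'\}$. An arc $e=(i,j)$ leaving $S$ has $u_i-u_j>u_i'-u_j'$. Hence either $u_i>u_j$ and $x_e=c_e$, or $u_i'<u_j'$ and $x'_e=0$. In both cases $x_e\ge x'_e$. Likewise $x_e\le x'_e$ on arcs entering $S$. Therefore $\sum_Sw_v(u_v-u'_v)\le\sum_Sw_v(a_v-a'_v)$. Add the corresponding inequality for $\{u<u'\}$.

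(II) If $u_i^*>u_j^*$, the arc enters $S=\{u^*\le u_j^*\}$. Since $f(S)=z^*(S)$, equation \eqref{eq:residual} gives $\rho_x(S)\le\err(x)$, a contradiction.

(III) Restrict the optimal flow to $H$, and adjust the data so that its heights remain $u^*$. It is then optimal in $H$. The adjustment has weighted $\ell_1$ norm at most $2\gamma$, so (I) applies.
\end{proof}

The error can be estimated without knowing $u^*$. Say that $x$ is \emph{violated at} $\theta\ge0$ if a path of residual arcs, each of capacity greater than $\theta$, leads from some $i$ to some $j$ with
\[
h_i^x-\theta/w_i>h^x_j+\theta/w_j .
\]
Such $\theta$ form an interval $[0,\nu(x))$, possibly empty. This defines $\nu(x)$.

\begin{lemma}
\label{lem:nu}
We have $\nu(x)\le\err(x)\le N\nu(x)$. The number $\nu(x)$ can be computed in time nearly linear in the size of the network.
\end{lemma}
\begin{proof}
See appendix \ref{app:proofs}.
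\end{proof}

\subsection{Reducing the Network}

An \emph{item} is a node or a soft arc. The \emph{magnitude} of a node is $\mu_v=w_v|u_v^*-a_v|$, and that of a soft arc is its capacity. Let $\Delta$ be the largest magnitude, and let $c_{\max}$ be the largest soft capacity, or $0$ if there is none. Since $\err(0)=\sum_v\mu_v$, Lemma \ref{lem:nu} gives a computable estimate
\begin{equation}
D=N\max\{\nu(0),c_{\max}\},\qquad \Delta\le D\le N^2\Delta .
\label{eq:D}
\end{equation}
If $D=0$, then $u^*=a$.

Given a flow $x$ and a number $\epsilon\ge\err(x)$, the operation $\textsc{Reduce}(x,\epsilon)$ treats each arc $e=(i,j)$ as follows.
\begin{enumerate}[nosep]
\item If $c_e-x_e>\epsilon$ and $x_e>\epsilon$, replace $e$ by two opposite hard arcs.
\item If $c_e-x_e>\epsilon\ge x_e$, make $e$ hard.
\item If $x_e>\epsilon\ge c_e-x_e$, replace $e$ by the hard arc $(j,i)$, subtract $c_e$ from $q_i$, and add $c_e$ to $q_j$.
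\item Otherwise keep $e$.
\end{enumerate}
It then contracts the strong components of the hard arcs, summing $q$ and $w$ in each and setting $a=q/w$. Finally it deletes loops and shortcuts. The flow is discarded.

\begin{lemma}[Reduction]
\label{lem:reduce}
\textsc{Reduce} takes linear time and has the following properties.
\begin{enumerate}[label={\bf\Roman*.},nosep]
\item It preserves $u^*$, and merges only nodes with equal values of $u^*$.
\item The new function $f$ agrees with the old one on its domain.
\item Afterwards $\Delta\le N\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:stability}(II), $u^*$ satisfies every new hard constraint. Under these constraints the penalty of $e$ is zero in cases 1 and 2. In case 3 it is $c_e(u_i-u_j)$, which the change in $q$ absorbs. The same holds for the contribution of $e$ to $f$. A shortcut that survives contraction still joins the ends of a hard path, so deleting it changes nothing. This proves (I) and (II).

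A remaining soft arc has capacity at most $2\epsilon$. For a new node $C$, the value $q_C$ differs from $\sum_{v\in C}w_vh_v^x$ by at most $\epsilon$ for each arc with exactly one end in $C$. That sum differs from $z^*(C)$ by at most $\epsilon$. This proves (III).
\end{proof}

Each arc of a reduced network comes from its own input arc, possibly reversed. A hard arc stays hard until its ends merge. The magnitude of a node changes only when the node merges or loses a soft arc.

Rounding to integers lowers $\Delta$ by a polynomial factor, however many items are large.

\begin{lemma}[Refinement]
\label{lem:refine}
In time $m^{1+o(1)}$ we can find a flow $x$ and a number $\epsilon\ge\err(x)$ for which $\textsc{Reduce}(x,\epsilon)$ leaves all magnitudes at most $\Delta/N$.
\end{lemma}
\begin{proof}
See appendix \ref{app:proofs}.
\end{proof}

Refinement alone may remove only a few items per call, because the magnitudes can lie on widely separated scales. The next section passes through many scales at once.

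\section{Local Networks}
\label{sec:local}

If $m_c>n^{3/2}$, Theorem \ref{th:main} follows from (T1). Assume then that $n\le m_c\le n^{3/2}$, and set
\[
k=\lceil m_c^{1/2}n^{-1/4}\rceil,\qquad r=\lceil n^{3/4}m_c^{-1/2}\rceil,\qquad W=m/k,\qquad s=m/\sqrt n .
\]
These satisfy
\begin{equation}
r\le k,\qquad kr=O(\sqrt n),\qquad k^2\sqrt n=O(m).
\label{eq:parameters}
\end{equation}

Give each input node $i$ the volume $\vol(i)=\deg(i)+m/n$, and add volumes when nodes merge. The total volume is at most $3m$, and the volume of a node bounds its degree.

We keep the hard arcs acyclic. The words \emph{ancestor} and \emph{descendant} refer to hard paths, and each node is its own ancestor and descendant.

\subsection{The Known Order}
\label{sec:order}

Each node carries an interval $[\underline u_v,\overline u_v]$ containing $u_v^*$, initially the whole line. Intervals only shrink, and they are intersected when nodes merge.

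Write $i\preceq j$ if the node containing $j$ can be reached from the node containing $i$ by hard arcs and by steps $v\to v'$ with $\overline u_v<\underline u_{v'}$. This relation on the input nodes only grows. So does the potential
\[
\Psi=\sum_{i\preceq j}\vol(i)\vol(j)\le9m^2 .
\]

A linear order of the current nodes that extends $\preceq$ can be found in time $\tO(m)$. Let $g_v$ be the largest $\underline u_i$ over the ancestors $i$ of $v$, so that $\underline u_v\le g_v\le u_v^*$. Sort by $g_v$, breaking ties by a topological order of the hard arcs. Below, \emph{before} and \emph{after} refer to this order.

\subsection{The Trial at a Given Scale}
\label{sec:trial}

For $\tau>0$, the \emph{trial at $\tau$} tries to find a flow of error at most $N\tau$. Put
\[
L_v=a_v-\tau/w_v,\qquad R_v=a_v+\tau/w_v .
\]

\paragraph{(a) Terminals.}
A \emph{conflict} is a pair $(i,j)$ such that $j$ is a descendant of $i$ and $L_i>R_j$. Find an inclusion-maximal family $M$ of conflicts with distinct first entries and distinct second entries. Call a soft arc \emph{large} if $c_e>\tau/N$.

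If $|M|$ plus the number of large arcs exceeds $k$, \emph{abort}. Otherwise the \emph{terminals} are the nodes occurring in $M$ and the ends of the large arcs. There are at most $2k$ terminals, and every conflict contains one.

\paragraph{(b) Shortcuts between terminals.}
For a terminal $t$, list its descendants in order. Let $F_t$ be the shortest initial part of this list with volume greater than $W$, or the whole list if there is no such part. Let $p_t$ be the last node of $F_t$. Let $F_t^+$ consist of $t$ and the heads of the hard arcs with tails in $F_t\setminus\{p_t\}$. Then $F_t\subseteq F_t^+$.

Similarly, list the ancestors of $t$ in reverse order. Let $B_t$ be the shortest initial part with volume greater than $s$, or the whole list.

For distinct terminals $t,t'$, create the shortcut $(t,t')$ if $F_t^+\cap B_{t'}\ne\emptyset$.

\paragraph{(c) Shortcuts to other nodes.}
For each terminal $t$, let $Z$ be the set of nodes after $p_t$, and start with $Q=\emptyset$. Scan the nonterminals $v\in Z$ by increasing $R_v$, breaking ties by position. For each, search backwards for its ancestors in $Z\setminus Q$.
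\begin{itemize}[nosep]
\item If the volume found exceeds $s$, break off at once, leave $Q$ unchanged, and charge $s$ to $v$.
\item Otherwise add these ancestors to $Q$, and charge their volume to $v$.
\end{itemize}
Stop when the total charge exceeds $(r+1)s$ or no candidate remains. Among the nonterminal descendants of $t$ in $F_t\cup Q$, choose the $r$ with smallest $R_v$, or all of them if there are fewer. Create a shortcut from $t$ to each.

Also perform the mirror image of this construction, with the arcs and the order reversed and the data negated. This creates at most $r$ shortcuts into each terminal.

\paragraph{(d) Solving.}
Let $H$ consist of the large arcs and the shortcuts. Compute an optimal flow $x_\tau$ of $H$ by (T1), and regard it as a flow in the current network with these shortcuts added.

The trial \emph{passes} if it does not abort and $\nu(x_\tau)\le N\tau$. Otherwise it \emph{fails}.

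\begin{lemma}
\label{lem:trial}
\leavevmode
\begin{enumerate}[label={\bf\Roman*.},nosep]
\item A trial takes time $m^{1+o(1)}$.
\item Whether it aborts, and if not, $H$ and $x_\tau$, depend on $\tau$ only through comparisons among the $O(m)$ affine functions $L_v$, $R_v$, $\tau/N$ and $c_e$, for $e$ soft.
\item If $D>0$, the trial at $D$ passes.
\end{enumerate}
\end{lemma}
\begin{proof}
(I) For step (a), give the numbers $L_v,R_v$ distinct ranks in increasing order, placing an $L$ before an equal $R$. Take the hard arcs with cost $0$ and capacity $n$. Add a node $o$, unit arcs $(o,v)$ of cost $-\operatorname{rank}(L_v)$, and unit arcs $(v,o)$ of cost $\operatorname{rank}(R_v)$.

A cycle $o,i,\dots,j,o$ has negative cost if $(i,j)$ is a conflict, and positive cost otherwise. An integer minimum cost circulation therefore decomposes into cycles that define a family $M$ of conflicts. This family is maximal, since otherwise another negative cycle could be added. The circulation is found by (T2). We need only $|M|$ and the nodes occurring in $M$, and both can be read from the arcs at $o$.

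In step (b), searches with a priority queue find $F_t,F_t^+,B_t$ in time $\tO(W+s)$. The arcs of the last node of each set need not be read. Every node has volume at least $m/n$, so $|B_t|\le\sqrt n+1$. All intersection tests together take time $\tO(k^2\sqrt n)$.

In step (c), one range minimum tree on the ordered nodes lists the candidates in any suffix by increasing $R_v$, in logarithmic time each. Each search costs $\tO(1+\text{its charge})$, and a candidate with charge zero is already in $Q$. The scan therefore costs $\tO(rs)$.

The set $Q$ contains all ancestors in $Z$ of its members. Hence a hard path from $t$ to $Q$ runs inside $F_t$ and then inside $Q$. We find the descendants of $t$ in $Q$ by a forward search in $Q$, started from the nodes that have a hard arc from $F_t$. This costs $\tO(\vol(Q))=\tO(rs)$.

Finally, $H$ has $O(kr)$ nonisolated nodes and $O(k^2)$ arcs. Steps (b)--(d), including the computation of $\nu$, take time
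\[
\tO(m+kW+krs+k^2\sqrt n+k^3r),
\]
which is $\tO(m)$ by \eqref{eq:parameters}.

(II) All steps are deterministic, and $\tau$ enters the construction only through these comparisons.

(III) At $\tau=D$ we have $L_v\le u_v^*\le R_v$ for all $v$, so there are no conflicts. No arc is large. Thus $x_D=0$, and $\nu(0)\le D$.
\end{proof}

\section{Exact Algorithm for Arbitrary Weights}
\label{sec:algorithm}

The algorithm finds a scale at which the trials change from passing to failing. It reduces the network to that scale, and then refines past it.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1.} \textsc{WeightedPath}

\smallskip
Contract the strong components of the hard arcs. Then repeat the following \emph{epoch}.
\begin{enumerate}[leftmargin=*]
\item Compute $D$. Intersect the interval of each node $v$ with $[a_v-D/w_v,\,a_v+D/w_v]$. If $D=0$, give each input node the value $a_v$ of the node containing it, and stop.
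\item Compute the linear order of section \ref{sec:order}.
\item Regard $0$ as failing, and apply (T3) on $[0,D]$ to the trials and the functions of Lemma \ref{lem:trial}(II). Let $[\tau_0,\tau_1]$ be the result. Run the trials at $\tau_1$ and at $(\tau_0+\tau_1)/2$. Among the flows they return, let $x$ have the smallest $\nu(x)$.
\item Apply $\textsc{Reduce}(x,N\nu(x))$, with the shortcuts of that trial present.
\item Apply the reduction of Lemma \ref{lem:refine} seven times.
\end{enumerate}
\end{minipage}}
\end{center}

The next lemma is the core of the analysis. In it, $\Psi$ is measured after step 1 of consecutive epochs.

\begin{lemma}[Progress]
\label{lem:progress}
Suppose that the trial at some $\tau>0$ fails for the network and order of an epoch, and that the epoch ends with $\Delta\le\tau/N^3$. Then at least one of the following occurs.
\begin{enumerate}[label={\bf\Roman*.},nosep]
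\item The number of items drops by at least $k/6$.
\item The number of nodes drops by at least $r/2$.
\item $\Psi$ increases by at least $Ws$.
\end{enumerate}
\end{lemma}
\begin{proof}
See appendix \ref{app:progress}.
\end{proof}

The three outcomes correspond to the three reasons a trial can fail. There may be too many terminals, too many other nodes may take up flow, or a search may miss a path. Each reason can occur only a limited number of times.

\begin{proof}[Proof of Theorem \ref{th:main}]
Every reduction is valid by Lemmas \ref{lem:nu}--\ref{lem:refine}. By \eqref{eq:D}, the intervals always contain the solution, and the output is $u^*$. Each epoch takes time $m^{1+o(1)}$ by Lemma \ref{lem:trial}, Lemma \ref{lem:refine} and (T3).

We now count epochs. If $\nu(x)=0$ in step 3, then step 4 leaves $\Delta=0$ and the next epoch stops. Otherwise put $\tau'=\nu(x)/(2N)$. The trial at $\tau_1$ passes, so $0<\tau'<\tau_1$.

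If $\tau'\le\tau_0$, take $\tau=\tau_0$, where the trial fails. If $\tau'>\tau_0$, take $\tau=\tau'$. By Lemma \ref{lem:trial}(II), this trial either aborts or returns the same flow as the midpoint trial. That flow has $\nu\ge\nu(x)>N\tau$, so the trial fails again.

In both cases there is a failing scale $\tau\ge\nu(x)/(2N)$. After step 4 we have $\Delta\le N^2\nu(x)\le2N^3\tau$. After step 5 we have $\Delta\le\tau/N^3$, so Lemma \ref{lem:progress} applies. The numbers of items and of nodes never increase, and $\Psi$ never decreases. The number of epochs is therefore at most
\[
2+\frac{6m_c}{k}+\frac{2n}{r}+\frac{9m^2}{Ws}=O\big(m_c^{1/2}n^{1/4}\big).
\]

It remains to bound the sizes of the numbers on rational input. Every weight is a sum of input weights. Every $q_v$ is a signed sum of distinct input values $q_i$ and soft capacities. The numbers used for a reduction are computed afresh from these, and have polynomial length. The only other values carried between epochs are the interval ends, which are only compared and copied. Hence the algorithm is strongly polynomial.
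\end{proof}

\section{Extension to Unary Regularizers}
\label{sec:unary}

To add unary penalties we use the standard decomposition by thresholds \cite{Hoc,CD}. Let $\psi_v:\R\to\R$ be convex with right derivative $\psi_v'$, let $I$ be a compact interval, and put
\[
J(u)=\sum_v\psi_v(u_v)+\sum_{e=(i,j)}c_e(u_i-u_j)^+,\qquad
J_\beta(S)=c(\delta^-(S))-\sum_{v\in S}\psi'_v(\beta).
\]

\begin{lemma}[Splitting]
\label{lem:split}
\leavevmode
\begin{enumerate}[label={\bf\Roman*.},nosep]
\item A vector $u\in I^V$ minimizes $J$ on $I^V$ if and only if $\{u\le\beta\}$ minimizes $J_\beta$ for almost every $\beta\in I$.
\item If $\kappa\in I$ and $S$ minimizes $J_\kappa$, then some minimizer of $J$ on $I^V$ is at most $\kappa$ on $S$ and at least $\kappa$ outside $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
A short proof is included in appendix \ref{app:proofs}.
\end{proof}

Under the restriction in (II), the penalties between $S$ and its complement are linear and can be absorbed into the $\psi_v$. One minimum cut thus \emph{splits the problem at $\kappa$} into two independent problems of the same form. They have disjoint node sets, and their intervals are the two parts of $I$.

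\begin{theorem}
\label{th:unary}
Add to \eqref{eq:P} convex piecewise-linear functions $\xi_v:\R\to\R$, given explicitly with $K$ breakpoints in total. The exact minimizer can be computed in strongly polynomial time $O\big((\mathcal T+K)\log^2(K+2)\big)$.
\end{theorem}
\begin{proof}
Let $\sigma$ bound the absolute slopes of the $\xi_v$. The smallest interval $I$ containing all $a_v\pm\sigma/w_v$ contains every coordinate of the minimizer, because clipping to $I$ increases no term of the objective.

Split each subproblem at the median of those breakpoints of its nodes that are interior to its interval. After $O(\log(K+2))$ rounds, no such breakpoint remains. The cuts in one round lie on disjoint subnetworks. One application of Theorem \ref{th:main}, with unit weights and $\beta=0$, finds all of them.

In each final subproblem, every $\xi_v$ is affine on the interval and can be absorbed into $a_v$. Solve all these problems without their interval constraints by one more application of Theorem \ref{th:main}. Then clip each solution to its interval, which is optimal by Lemma \ref{lem:split}(I). Sorting the breakpoints and looking up slopes fit within the stated bound.
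\end{proof}

In particular, problem $(\Re_{\mathrm B})$ of \cite{KM} with $O(n)$ edges and $O(n)$ breakpoints is solved exactly in time $n^{7/4+o(1)}$.

\section{Conclusion}

The weighted minimum norm vector of a network, and with it the whole parametric path, can be found in subquadratic strongly polynomial time with no assumption on the weights. The same holds for the associated regularized regression problems. The result is an asymptotic one: it relies on almost linear integer flow algorithms, and we make no claim about practical speed. We do not know whether arbitrary weights can be handled in almost linear time, or in time polynomially below $mn$ when $m_c\ge n^{3/2}$.

\appendix

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:nu}]
Write $h=h^x$. Suppose $\theta\ge\err(x)$. A path from $i$ to $j$ with residual capacities above $\theta$ implies $u_i^*\le u_j^*$, by Lemma \ref{lem:stability}(II). Then
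\[
h_i-\theta/w_i\le u_i^*\le u_j^*\le h_j+\theta/w_j .
\]
Hence $\nu(x)\le\err(x)$.

Now let $\theta=\nu(x)$. Define $g_j$ as the largest $h_i-\theta/w_i$ over the nodes $i$, including $j$, that reach $j$ by residual arcs of capacity above $\theta$. Since $x$ is not violated at $\theta$, we have $w_j|g_j-h_j|\le\theta$.

Every residual arc $(i,j)$ with $g_i>g_j$ has capacity at most $\theta$. Saturate all such arcs to obtain a flow $x'$. For the data $a'_v=g_v-\partial x'_v/w_v$, this flow is optimal and has heights $g$. Moreover,
\[
\sum_vw_v|a_v-a'_v|\le(|V|+2|E|)\theta .
\]
Lemma \ref{lem:stability}(I) and the triangle inequality give $\err(x)\le2(|V|+|E|)\theta\le N\theta$.

To test a given $\theta$, compute the $g_j$ by searching from the nodes in decreasing order of $h_i-\theta/w_i$, visiting each node once. If $x$ is not violated at $0$, then $\nu(x)=0$. Otherwise apply (T3) on the interval from $0$ to $(\max w)(\max h-\min h)$, with the functions $h_v\pm\theta/w_v$, $\theta$, and the finite residual capacities. The outcome of the test is constant inside the resulting interval. Since the violated values form the half-open interval $[0,\nu(x))$, the right end is $\nu(x)$.
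\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:split}]
On $I^V$ we have
\[
J(u)=\text{const}+\int_IJ_\beta(\{u\le\beta\})\,d\beta .
\]
Let $S$ minimize $J_\kappa$. By submodularity, both $J_\kappa(X\cap S)$ and $J_\kappa(X\cup S)$ are at most $J_\kappa(X)$. Since each $\psi'_v$ is nondecreasing,
\[
J_\beta(X\cap S)\le J_\beta(X)\quad(\beta\le\kappa),\qquad
J_\beta(X\cup S)\le J_\beta(X)\quad(\beta\ge\kappa).
\]
The largest minimizers of the $J_\beta$ therefore increase with $\beta$. Up to finitely many $\beta$, they are the sublevel sets of a vector in $I^V$. The minimum of the integral is thus the integral of the minima, which proves (I).

For (II), take any minimizer. Intersect its sublevel sets with $S$ for $\beta<\kappa$, and unite them with $S$ for $\beta\ge\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:refine}]
If $D=0$, take $x=0$ and $\epsilon=0$. Otherwise let $\eta=D/N^6$ and $I=[\min a,\max a]$. This interval contains every $u_v^*$. Let $b_v(\beta)$ be $w_v(\beta-a_v)$ clipped to $[-2D,2D]$.

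Consider the problem of Lemma \ref{lem:split} with soft capacities rounded down to multiples of $\eta$, and with
\[
\psi_v'(\beta)=\eta\lfloor b_v(\beta)/\eta\rfloor .
\]
The breakpoints of $\psi_v$ lie among the candidates $a_v+j\eta/w_v$ with integer $|j|\le2N^6$. All floors in this proof have polynomially bounded values, so binary search computes them in $O(\log N)$ operations.

\emph{Solving the rounded problem.} In a subproblem, the candidates of each node that are interior to the interval form a range of indices $j$. Take the median candidate of each nonempty range. Split at the weighted median of these, using the lengths of the ranges as weights. Each part keeps at most three quarters of the candidates, so the depth is $O(\log N)$.

When no candidate remains, $J_\beta$ is constant inside the interval. One more cut assigns each node to one of its ends. In units of $\eta$, all these cut problems have polynomially bounded integer data. By (T2), we obtain a minimizer $g$ in time $m^{1+o(1)}$.

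\emph{Accuracy.} Let $x^*$ be an optimal flow of the unrounded network, and put $d=\partial x^*$, so that $|d_v|\le D$. Fix $\beta$, write $b=b(\beta)$, and let $S^*=\{u^*\le\beta\}$. By \eqref{eq:residual},
\[
c(\delta^-(S))-b(S)=\rho_{x^*}(S)+(d-b)(S).
\]
Here $\rho_{x^*}(S^*)=0$, and $d_v-b_v$ is nonpositive on $S^*$ and nonnegative elsewhere. The value at $S$ therefore exceeds the value at $S^*$ by at least
\[
\sum_{v\in S\triangle S^*}|d_v-b_v|\ \ge\sum_{v\in S\triangle S^*}\min\{D,\;w_v|u_v^*-\beta|\}.
\]
Rounding changes each finite value by at most $N\eta/50$. By Lemma \ref{lem:split}(I), for $S=\{g\le\beta\}$ and almost every $\beta\in I$, the last sum is at most $N\eta/25<D$. Let $\beta$ approach $g_v$ from between $g_v$ and $u^*_v$. This gives
\[
w_v|g_v-u_v^*|\le N\eta/25\qquad\text{for every }v .
\]

\emph{Finding the flow.} Use (T2) to find a flow $x$, in multiples of $\eta$, with
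\[
|\partial x_v-w_v(g_v-a_v)|\le N\eta/2\qquad\text{for every }v.
\]
Rounding $x^*$ down shows that such a flow exists. After rounding the bounds inward, this is an integer feasible flow problem with polynomially bounded data.

We have $\err(x)\le N^2\eta$. Taking $\epsilon=N^2\eta$ leaves all magnitudes at most $N^3\eta=D/N^3\le\Delta/N$.
\end{proof}

\subsection{Proof of the Progress Lemma}
\label{app:progress}

Unless stated otherwise, all notation refers to the network at the start of the epoch. Let $\Delta'$ and $D'$ be the values of $\Delta$ and $D$ at its end. By hypothesis and \eqref{eq:D},
\[
\Delta'\le\tau/N^3,\qquad D'\le\tau/N .
\]
Let $\preceq'$ be the known order after step 1 of the next epoch.

\paragraph{Step 1: the trial aborts.}
In a conflict $(i,j)$ we have $u_i^*\le u_j^*$ and $L_i>R_j$, so $\mu_i>\tau$ or $\mu_j>\tau$. Each node occurs in at most two members of $M$. If the trial aborts, at least $k/2$ items therefore have magnitude above $\tau/N$.

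None of these survives the epoch unchanged. Removing a soft arc affects at most three items, and merging two nodes affects two. Each of these operations lowers the number of items by one, so (I) holds.

\paragraph{Step 2: many nonterminals are active.}
Suppose the trial does not abort. Call a nonterminal $v$ \emph{active} if $\mu_v>\tau/2$.

The soft arcs at a nonterminal are not large, so their total capacity is at most $\tau/50$. Removing them cannot bring the magnitude of an active node down to $\Delta'$. Thus every active node merges during the epoch. If there are at least $r$ active nodes, (II) holds.

From now on, assume there are fewer than $r$ active nodes.

\paragraph{Step 3: a path is missing, and its ends merge.}
Choose an optimal flow $x^*$ with acyclic support. This is possible because cancelling a cycle does not change the heights. Decompose $x^*$ into at most $m$ simple paths, each running from a node with $\partial x^*<0$ to a node with $\partial x^*>0$.

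Call a path \emph{heavy} if it carries more than $2\tau$. Every soft arc on a heavy path is large. A \emph{segment} is a maximal nonempty run of hard arcs on a heavy path.

Suppose $H$ contains the shortcut between the ends of every segment. Reroute the heavy paths along these shortcuts. The heights do not change, so the flow stays optimal. Only the other paths now use arcs outside $H$, and their total value on those arcs is at most $2\tau mn$. By Lemmas \ref{lem:stability}(III) and \ref{lem:nu},
\[
\nu(x_\tau)\le\err(x_\tau)\le4\tau mn\le N\tau .
\]
This contradicts the failure of the trial. Fix a segment $P$ whose shortcut is missing from $H$.

We claim that all nodes of $P$ merge during the epoch. Otherwise some arc $e=(i,j)$ of $P$ still joins distinct nodes at the end. In the final network, let $S$ be the set of ancestors of the node containing $i$. No hard arc enters $S$, and $j\notin S$ by acyclicity. Evaluating in the final network gives
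\[
f(S)-z^*(S)\le N\Delta'<\tau .
\]
By Lemma \ref{lem:reduce}, this difference has the same value in the initial network. There it equals $\rho_{x^*}(S)\ge x_e^*>2\tau$. This contradiction proves the claim.

Next, at least one end of $P$ is a terminal. Indeed, a nonterminal meets no large arc, so a nonterminal end of $P$ is also an end of its heavy path. If both ends $i,j$ were nonterminals, we would have $\partial x_i^*<-2\tau$ and $\partial x_j^*>2\tau$. The solution is constant along $P$, because its hard arcs carry positive flow. Hence
\[
L_i>u_i^*=u_j^*>R_j ,
\]
and $(i,j)$ would be a conflict containing no terminal.

By symmetry, assume that $P$ starts at a terminal $t$. To prove (III), it suffices to show that $\vol(F_t)>W$ and to find a set $B$ such that
\begin{equation}
\vol(B)>s,\qquad\text{all of $B$ lies after $p_t$},\qquad b\preceq't\ \text{ for all }b\in B .
\label{eq:goal}
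\end{equation}
For then every $b\in B$ lies after every $v\in F_t$, so $b\not\preceq v$, whereas $b\preceq't\preceq'v$. These pairs add more than $Ws$ to $\Psi$.

\paragraph{Step 4: $P$ ends at a terminal $t'$.}
The shortcut is missing, so $F_t^+\cap B_{t'}=\emptyset$. In particular $t'\notin F_t$. Hence $\vol(F_t)>W$, and $t'$ lies after $p_t$.

Let $y$ be the first node of $P$ that is not before $p_t$. Either $y=t$, or its predecessor on $P$ lies in $F_t\setminus\{p_t\}$. Thus $y\in F_t^+$, so $y$ is an ancestor of $t'$ outside $B_{t'}$. It follows that $\vol(B_{t'})>s$ and that all of $B_{t'}$ lies after $y$. Since $t'$ merges with $t$, the set $B=B_{t'}$ satisfies \eqref{eq:goal}.

\paragraph{Step 5: $P$ ends at a nonterminal $v$.}
Here $\partial x_v^*>2\tau$, and so
\begin{equation}
u_t^*=u_v^*>R_v+\tau/w_v .
\label{eq:above}
\end{equation}
Any nonterminal descendant $y$ of $t$ with $R_y\le R_v$ has $u_y^*\ge u_t^*>R_y$, and is therefore active. There are fewer than $r$ such nodes. If $v$ belonged to $F_t\cup Q$, step (c) would thus have created the shortcut $(t,v)$.

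Hence $v\notin F_t\cup Q$. In particular, $\vol(F_t)>W$ and $v\in Z$.

If the scan reached $v$, the search from $v$ was broken off. The ancestors of $v$ in $Z$ then have volume above $s$. Since $v$ merges with $t$, they satisfy \eqref{eq:goal}.

Otherwise the scan stopped before $v$, with total charge above $(r+1)s$. The active nodes were charged less than $rs$ in total, so the inactive scanned nodes were charged more than $s$. Let $B$ be the set of their ancestors in $Z$. Then $\vol(B)>s$: either one of their searches was broken off, or their charges are the volumes of disjoint subsets of $B$.

It remains to show that $y\preceq't$ for every inactive scanned node $y$. We have
\[
R_y\le R_v,\qquad u_y^*\le R_y-\frac{\tau}{2w_y}.
\]
After step 1 of the next epoch, the interval of the node containing any present node $i$ lies within $2D'/w_i$ of $u_i^*$, since merging only increases weights. Now $2D'<\tau/2$. The interval for $y$ therefore lies strictly below $R_y$. By \eqref{eq:above}, the interval for $v$ lies strictly above $R_v$. Hence $y\preceq'v$, and $v$ has merged with $t$. This proves \eqref{eq:goal} and the lemma. \qed

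\end{document}
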